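# A Sharp Memory Threshold for Privacy-Preserving Collaborative Learning in Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies how many bounded-memory agents are needed to learn the best of $K$ arms when their entire conversation must satisfy $\varepsilon$-local differential privacy. Let $\Delta$ be the quality gap, and let $K$, $1/\varepsilon$ and the running time be polynomial in $1/\Delta$. Without privacy, $O(\log(1/\Delta))$ agents with five bits each suffice. With privacy, there is a sharp threshold at $\log_2\log_2(1/\Delta)$ private bits per agent. Below it, the optimal number of agents is $K\varepsilon^{-2}\Delta^{-2+o(1)}$, so unrestricted interaction and polynomially many pulls are worth little more than one pull per agent. Above it, $O(\log(1/\Delta)+\varepsilon^{-2}\log^2K)$ agents suffice. The lower bound covers all fully interactive protocols. It rests on an extension of the coin theorem for branching programs to finite-state machines that communicate privately.**

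***Index Terms*—Bounded memory, coin problem, collaborative learning, local differential privacy (LDP), multiarmed bandits (MAB).**

## I. Introduction

An isolated agent with time-invariant finite memory cannot learn the best arm of a bandit [1], but a large group of such agents can. Su, Zubeldia and Lynch [2] explain this by the intuition that interaction gives the group an amplified, shared memory. Motivated by networks of weak devices, Chen *et al.* [3] asked whether this ability survives a privacy requirement. They gave a learning rule in which each message is $\varepsilon$-LDP in the sender's current preference.

A per-message guarantee weakens as the conversation grows. Here we require that everything an agent ever sends be private with respect to everything it ever observes. This puts privacy in conflict with shared memory, because whatever an agent stores with its peers is also disclosed to them. The extent of the conflict is not obvious. Agents may exchange any number of messages, spend their budgets adaptively, and mask messages with secret bits.

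We show that below a threshold amount of private memory, these possibilities give only a subpolynomial gain. For polynomially bounded parameters, $\varepsilon\le1$ and any fixed $c>0$, the results are as follows.

| Privacy | Private bits per agent | Number of agents |
|---|---|---|
| None | $0$ | $O(\log(1/\Delta))$ suffice |
| $\varepsilon$-LDP | at most $(1-c)\log_2\log_2(1/\Delta)$ | $K\varepsilon^{-2}\Delta^{-2+o(1)}$ are necessary and sufficient |
| $\varepsilon$-LDP | $\log_2\log_2(1/\Delta)+O(1)$ | $O(\log(1/\Delta)+\varepsilon^{-2}\log^2K)$ suffice |

Thus privacy raises the required number of constant-memory agents exponentially. For two arms, this increase disappears above the threshold, even with perfect privacy.

The algorithms are asynchronous, use five public bits per agent, and are assembled from known components. Our main contribution is the lower bound, Theorem 4. It allows messages of any length, free access to the whole transcript, secret choices of arms, secret final recommendations, and approximate privacy with quasi-polynomially small $\delta$.

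*Organization:* Section II reviews earlier work, and Section III defines the model. Section IV describes the algorithms. Section V analyzes them and proves the lower bound. Section VI concludes.

## II. Related Work

Cover [4] showed that a finite-memory agent can solve the two-armed bandit if it has a clock and unlimited time. A transcript can serve as a clock, so our lower bound must depend on the running time. The works [2], [3] analyze particular group dynamics and give no lower bound on the group size. Locally private bandits without memory constraints were studied by Ren *et al.* [5].

Our privacy notion is user-level LDP. Without a memory constraint, $T$ samples per user can reduce estimation error by a factor of about $\sqrt T$ [6], [7]. Theorem 4 applies to estimating a Bernoulli mean and shows that this factor is only polylogarithmic for finite-state users. Joseph *et al.* [8] showed that full interaction can be more powerful than sequential interaction, so it must be treated directly. Dinur *et al.* [9] and Epasto, Lyu and Manurangsi [10] separated private from nonprivate memory in the central model. Those results concern one algorithm holding the data of many users.

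The closest technical work is on the coin problem. Brody and Verbin [11] and Steinberger [12] proved that a read-once branching program of width $w$ and length $T$ cannot detect a bias below $(\log T)^{-O(w)}$. Chattopadhyay *et al.* [13] extended this to Fourier growth. Conversely, Valiant's amplification [14] detects a bias $\Delta$ with width $O(\log(1/\Delta))$ and polynomial length; see Braverman, Garg and Zamir [15]. The lower bounds do not apply to an agent that can write to a transcript and read it back.

We borrow induction on the width and the removal of rare states from [11]–[13]. Our use of a zero-free disk is in the spirit of Barvinok [16]. The factorization of transcript probabilities over agents is standard [8], [17].

## III. Problem Definitions and Model

There are $K\ge2$ arms with unknown qualities $\varphi_1,\dots,\varphi_K\in[0,1]$. The best quality exceeds all others by at least a known $\Delta\in(0,1/2]$. There are $N$ agents, each activated at most $T$ times. Agent $i$ has a *reward table* $X_i\in\{0,1\}^{T\times K}$, where $X_i(t,k)$ is its reward if it pulls arm $k$ at its $t$th activation. All entries are independent, and $X_i(t,k)\sim\mathrm{Bernoulli}(\varphi_k)$.

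The activation order and any public coins are drawn from a finite set, independently of the rewards, and form the first entry of a public *transcript*. Each agent has a private state in $[w]=\{1,\dots,w\}$, with a fixed initial value.

When activated, an agent reads the transcript and its state, privately pulls an arm, appends a message from a finite alphabet, and chooses its next state. It may use fresh private randomness and unlimited computation. At the end, it recommends an arm based on the transcript and its state. A protocol *learns* if, on every instance with gap at least $\Delta$, each agent recommends the best arm with probability at least $2/3$.

*Definition 1 (LDP):* A protocol is $(\varepsilon,\delta)$-LDP if, for all collections of tables $X,X'$ that differ only in one agent's table, and every set $\mathcal A$ of transcripts,
$$\mathbb P(\mathcal A\mid X)\le e^{\varepsilon}\,\mathbb P(\mathcal A\mid X')+\delta. \tag{1}$$
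It is $\varepsilon$-LDP if this holds with $\delta=0$.

By averaging, (1) also holds when the distribution of one agent's table is changed.

A *round* is a period in which every agent is activated at least once. With the Poisson clocks of [2], [3] at unit rate, a round takes $O(\log N)$ expected time. Logarithms are natural unless indicated. Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ denotes the maximum norm or its induced matrix norm. Table I lists the main notation.

**TABLE I. Frequent Notations**

| Notation | Description |
|---|---|
| $N,\ K,\ \Delta$ | Number of agents, number of arms, quality gap |
| $w,\ T$ | Private states and activations per agent |
| $\bar\varepsilon$ | $\min\{\varepsilon,1\}$ |
| $\theta\in\Theta=[-1,1]^K$ | Bias vector, with $\varphi_k=(1+\theta_k)/2$ |
| $e_k,\ \mathbf 1$ | Unit vector, all-ones column vector |

## IV. Collaborative Learning

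In our algorithms each agent displays five bits, initially zero. An activated agent reads only the currently displayed bits of the group. As in [3], it contacts all its peers, and only storage between activations is charged.

Two bits provide a common clock. To run steps $1,\dots,n$, the first $\lceil\log_2(n+1)\rceil$ agents use their *clock bits* to display the step number $j$ in Gray code. An agent whose *acknowledgment bit* differs from $j\bmod2$ executes step $j$ and flips that bit. Once all agents have acknowledged, the agent holding the next Gray-code bit to change flips it. Each step takes at most two rounds.

Two algorithms need no private memory.

1) *POOL (not private):* The group simulates a learner that pulls each arm $O(\Delta^{-2}\log K)$ times in turn, remembering the current total, the best total and the best arm. Each agent displays one of these $O(\log(K/\Delta))$ bits. A pull takes three steps. Agent 1 displays a reward, all agents write the next memory contents into spare bits, and all copy their spare bits back.

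2) *VOTE:* The agents are divided evenly among the arms. Each pulls its arm once and displays the reward through randomized response [18], which flips it with probability $1/(1+e^\varepsilon)$. All recommend the arm with the largest average report.

The third algorithm, TREE, uses a small private memory. Let $p_*=(\sqrt5-1)/2$. The *comparison* $C_{k,k'}$ is a complete binary tree of NAND gates of even depth $d=O(\log(K/\Delta))$, with independent leaves. A leaf is set to 1 with probability $2p_*-1$. Otherwise it is, with equal probabilities, a reward of arm $k$ or the complement of a reward of arm $k'$.

Let $J=\lceil\log_2K\rceil$. For $0\le j<J$, let $U_j$ be the set of arms $k$ for which bit $j$ of $k-1$ is 1, and define
$$\Phi_j=\bigvee_{k\in U_j}\ \bigwedge_{k'\notin U_j}C_{k,k'}.$$

> **Algorithm 1: TREE, at agent $i$**
>
> 1. *Evaluation:* Evaluate $\Phi_{i\bmod J}$ from left to right, one leaf per clock step. Ignore the remaining leaves under any gate whose value is settled.
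> 2. *Report:* Display the result through randomized response.
> 3. *Recommendation:* Decode the arm from the majority report for each $j$.
>
> If $K=2$, omit the report and recommend according to the agent's own result.

When a leaf is read, the values of all left siblings of its ancestors are implied, since otherwise the leaf would have been skipped. The private state therefore only needs to say "read," "skip the rest of the current subtree of height $h$," or the final value. Hence $w\le d+4$.

## V. Theoretical Analysis

We first analyze the algorithms. We then bound the sensitivity of a private finite-state agent and deduce the lower bound.

### A. Learnability

*Lemma 1:* For a suitable even $d=O(\log(K/\Delta))$, whenever $|\varphi_k-\varphi_{k'}|\ge\Delta$, the comparison $C_{k,k'}$ equals the indicator of $\varphi_k>\varphi_{k'}$ with probability at least $1-1/(10K)$.

*Proof:* A leaf has mean $p_*+(1-p_*)(\varphi_k-\varphi_{k'})$. Two levels of gates map a mean $p$ to
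$$2p^2-p^4=p+p(1-p)(p+1+p_*)(p-p_*).$$
While $p\in[0.1,0.9]$, this multiplies $p-p_*$ by at least $1.1$. Outside that interval, it multiplies $\min\{p,1-p\}$ by at most $0.4$. ∎

*Theorem 1:* The three algorithms learn within $(K/\Delta)^{C_0}$ rounds, for an absolute constant $C_0$, with the following resources.

- POOL: $w=1$ and $N=O(\log(K/\Delta))$.
- VOTE: $w=1$ and $N=O(K\log K/(\bar\varepsilon\Delta)^2)$.
- TREE: $w=O(\log(K/\Delta))$ and $N=O(\log(K/\Delta)+\bar\varepsilon^{-2}\log^2K)$. For $K=2$, $N=O(\log(1/\Delta))$ suffices.

*Proof:* The first two claims follow from Hoeffding's inequality and a union bound, since randomized response multiplies gaps by $\tanh(\varepsilon/2)\ge0.4\bar\varepsilon$.

The formula $\Phi_j$ contains at most $K$ comparisons involving the best arm. If these are correct, it indicates whether the best arm lies in $U_j$. By Lemma 1 this has probability at least $0.9$, so each report is correct with probability at least $1/2+0.16\bar\varepsilon$. Thus $O(\bar\varepsilon^{-2}\log(2J))$ reports for each $j$ suffice. There are at most $K^22^d+1$ steps, so the clock needs $O(\log(K/\Delta))$ agents. ∎

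### B. Privacy Preserving

*Theorem 2:* VOTE and TREE are $\varepsilon$-LDP. For $K=2$, TREE is $0$-LDP.

*Proof:* The clock and acknowledgment bits depend only on the activation order. The only other information an agent releases is one randomized response, computed from its own table and private coins. For $K=2$, TREE omits it. ∎

### C. Sensitivity of a Private Finite-State Agent

The probability of a fixed transcript is a product of nonnegative $w\times w$ matrices, and privacy makes it nearly constant in the rewards. These facts alone do not bound its sensitivity. For example, let $\bar x_j$ be the mean of the $j$th of $n$ groups of $n$ bits. Then
$$1+\prod_{j=1}^n4\bar x_j(1-\bar x_j)$$
is such a product with $w=5$, and it lies in $[1,2]$. Yet its expectation, $1+(1-1/n)^n(1-\theta^2)^n$, detects a bias of $n^{-1/2}$. We must therefore show that such transcripts are rare.

Fix $B\ge1$ and $Z\ge10^4(T+1)2^wB$. For $0\le q\le w$, put
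$$\Lambda=10^7w^2\log Z,\qquad r_q=\Lambda^{-2q},\qquad \gamma_q=Z^{-5(w-q+1)},\qquad \nu_q=\gamma_0^{\,3(w-q)+1}.$$
We work on a finite probability space with a filtration $(\mathcal F_t)_{0\le t\le T}$.

*Definition 2:* A *transducer* consists of a start time $\tau$, an $\mathcal F_\tau$-measurable row vector $\alpha_\tau\in\mathbb R_{\ge0}^w$ with $\mathbb E[\alpha_\tau\mathbf1]\le1$, and $\mathcal F_t$-measurable $w\times w$ matrices $M_t(\theta)$ for $\tau<t\le T$. The matrices are affine in $\theta$, and the following hold for every $\theta\in\Theta$.

- **(T1)** $M_t(\theta)\ge0$ and $\mathbb E[M_t(\theta)\mathbf1\mid\mathcal F_{t-1}]\le\mathbf1$.
- **(T2)** With probability at least $1-\gamma_0$, every entry of $\alpha_\tau M_{\tau+1}(\theta^{(\tau+1)})\cdots M_t(\theta^{(t)})$ is at most $B$. This holds simultaneously for all $t$ and all sequences that equal $\theta$ on a union of at most $\Lambda$ time intervals and $0$ elsewhere.

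Write $\alpha_t(\theta)=\alpha_\tau M_{\tau+1}(\theta)\cdots M_t(\theta)$, with entries $\alpha_t(s;\theta)$. The transducer has *width at most $q$* if $\alpha_t(0)$ always has at most $q$ nonzero entries for $t>\tau$.

Since $M_t$ is affine and nonnegative on $\Theta$,
$$|M_t(\theta)-M_t(0)|\le\|\theta\|\,M_t(0)\qquad(\theta\in\mathbb C^K). \tag{2}$$

*Definition 3:* A transducer is *$q$-stable* if there are random real polynomials $p_t(s;\theta)$, with $p_t(s;0)=\alpha_t(s;0)$, that have the following property. For each $\sigma\in\Theta$, with probability at least $1-\gamma_q$, for all $t\ge\tau$ and all $s$,
$$|p_t(s;z\sigma)-\alpha_t(s;0)|\le\tfrac12\alpha_t(s;0)\qquad(z\in\mathbb C,\ |z|\le r_q), \tag{3}$$
$$|p_t(s;x\sigma)-\alpha_t(s;x\sigma)|\le\gamma_q\alpha_t(s;0)+\nu_q\qquad(x\in\mathbb R,\ |x|\le r_q). \tag{4}$$
The polynomials do not depend on $\sigma$, and need not be adapted.

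We will prove by induction that width at most $q$ implies $q$-stability. We first record an analytic fact.

*Lemma 2:* Let $n\ge3$ be an integer and $a>0$. Let $h$ be analytic on $|z|\le\rho$, with $h(0)=0$ and $|h|\le na$. Suppose $|h(j\rho/(2n))|\le a$ for all integers $|j|\le n$. Then
$$|h(z)|\le22a(\log n)|z|/\rho\qquad\text{for }|z|\le\rho/(4\log n).$$

*Proof:* Cauchy's estimate gives $|h'|\le2na/\rho$ on $|z|\le\rho/2$, so $|h|\le2a$ on $[-\rho/2,\rho/2]$. In the upper or lower half of this disk, the harmonic measure of the arc, seen from $z$, is
$$\frac2\pi\left|\arg\frac{\rho+2z}{\rho-2z}\right|\le\frac{4|z|}{\rho}.$$
Subharmonicity of $\log|h|$ gives $|h(z)|\le2a\,n^{4|z|/\rho}$. This is at most $2ea$ on $|z|\le\rho/(4\log n)$. Apply the Schwarz lemma there. ∎

For Lemmas 3–5, fix $q\ge1$ and a transducer of width at most $q$. Assume that all transducers of width at most $q-1$ are $(q-1)$-stable. Put
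$$\gamma=\gamma_{q-1},\qquad\rho=10^{-4}r_{q-1},\qquad\beta=\nu_q\gamma_0,$$
so that $\nu_{q-1}=\beta\gamma_0^2$. Throughout, $z$ is complex and $x$ is real.

**Removing rare states.** Obtain $\bar\alpha_\tau$ by zeroing the entries of $\alpha_\tau$ below $\beta$. Recursively, obtain $\bar M_t$ from $M_t$ by zeroing the columns in which $\bar\alpha_{t-1}(0)M_t(0)$ is below $\beta$, and set $\bar\alpha_t(\theta)=\bar\alpha_{t-1}(\theta)\bar M_t(\theta)$. This is again a transducer. Let $S_t$ be the support of $\bar\alpha_t(0)$. Its entries on $S_t$ are at least $\beta$, and by (2), $\bar\alpha_t(\theta)$ vanishes outside $S_t$.

For $u\le t$, $a\in S_t$ and $s\in S_u$, define
$$W_{t,u}(\theta)(a,s)=\frac{\bar\alpha_u(s;0)\,[\bar M_{u+1}(\theta)\cdots\bar M_t(\theta)](s,a)}{\bar\alpha_t(a;0)},\qquad R_{t,u}(\theta)=W_{t,u}(\theta)\mathbf1.$$
Then $W_{t,u}=W_{t,j}W_{j,u}$ for $u\le j\le t$, and $R_{t,\tau}(a;\theta)=\bar\alpha_t(a;\theta)/\bar\alpha_t(a;0)$. For each outcome, the matrices $W_{t,u}(0)$ are stochastic. They define a Markov chain running backward in time.

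Let $\kappa_{t,u}$ be the largest total variation distance between two rows of $W_{t,u}(0)$. An interval $[u,t]$ with $u<t$ and $S_t\ne\emptyset$ is a *block* if $t=u+1$ or $\kappa_{t-1,u}>1/2$. A block is *complete* if $\kappa_{t,u}\le1/2$.

The key observation is that a path through a block splits into a few pieces of smaller width.

*Lemma 3:* For every block there is a real polynomial matrix $\widehat W_{t,u}$ with $\widehat W_{t,u}(0)=W_{t,u}(0)$ such that the following holds. For each $\sigma\in\Theta$ there is an event $\mathcal E_\sigma$, of probability at least $1-Z^2\gamma$, on which all blocks satisfy
$$\|\widehat W_{t,u}(z\sigma)-W_{t,u}(0)\|\le0.006,\qquad\|\widehat W_{t,u}(x\sigma)-W_{t,u}(x\sigma)\|\le144\gamma$$
for all $|z|,|x|\le\rho$.

*Proof:* *Auxiliary transducers.* Fix $u$ and $U\subseteq[w]$. For $j\ge u$ and $a\in S_j$, let $g_j(a)$ be the probability that the backward chain started at $(j,a)$ lies in $U$ at time $u$. When $S_j\ne\emptyset$, let $y_j^-$ and $y_j^+$ be the first minimizer and the first maximizer of $g_j$. Both are $\mathcal F_j$-measurable.

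For each sign, each time $l\ge u$ and each state $s$, form a transducer with start time $l$ and initial vector $\bar\alpha_l(s;0)e_s$. Its matrices are the $\bar M_j$, with column $y_j^\pm$ zeroed when $S_j\neq\emptyset$. It inherits (T1) and (T2), and has width at most $q-1$. Over all choices of $u,U,\pm,l,s$ there are at most $Z^2$ such transducers. Let $\mathcal E_\sigma$ be the event that all satisfy (3) and (4) with index $q-1$.

*Splitting paths.* Fix a block $[u,t]$. If $t=u+1$, take $U=\emptyset$. Otherwise choose $U$ so that the maximum $c_+$ and minimum $c_-$ of $g_{t-1}$ satisfy $c_+-c_->1/2$. Each value of $g_j$ is an average of values of $g_{j-1}$. Hence
$$g_j(y_j^-)\le c_-,\qquad g_j(y_j^+)\ge c_+\qquad(u<j<t).$$

Follow a backward path from time $t$. Cut it at its first visit to $y^-$, then at its next visit to $y^+$, then at its next visit to $y^-$, and so on. Only visits at times strictly between $u$ and $t$ count, and the last segment ends at time $u$.

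Along the backward chain, $g$ is a nonnegative martingale. So a segment starting on $y^-$ ends on $y^+$ with probability at most $c_-/c_+\le1/2$. The expected number of remaining segments is therefore at most 3 from $y^-$, and at most 4 from $y^+$ or from time $t$.

Let $G(\theta)$ be the square matrix whose entries are the total weights of segments, where each step has its weight in $W_{j,j-1}(\theta)$. It is indexed by the possible endpoints: $(t,a)$ for $a\in S_t$, the pairs $(j,y_j^\pm)$ for $u<j<t$, and $(u,s)$ for $s\in S_u$. Rows at time $u$ are zero. The matrix is nilpotent and has at most $Z$ columns, and $W_{t,u}(\theta)$ is a submatrix of $(I-G(\theta))^{-1}$. The bound on the number of segments gives
$$\|G(0)\|\le1,\qquad\|(I-G(0))^{-1}\|\le5. \tag{5}$$

*Approximation.* The entry for segments from $(j,a)$ to $(l,s)$ equals
$$[\alpha'_{j-1}(\theta)\bar M_j(\theta)](a)\,/\,\bar\alpha_j(a;0),$$
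where $\alpha'$ belongs to the auxiliary transducer that starts at $(l,s)$ and avoids the sequence $y^\pm$ the segment is waiting for. Replace $\alpha'_{j-1}$ by its polynomial approximation to obtain $\widehat G$. Let $\widehat W_{t,u}$ be the corresponding submatrix of $(I-\widehat G)^{-1}$. It is polynomial because $\widehat G$ is nilpotent.

On $\mathcal E_\sigma$, (2), (3) and the Schwarz lemma give
$$|\widehat G(z\sigma)-G(0)|\le2\cdot10^{-4}\,G(0).$$
By (3), the approximation vanishes outside $S_{j-1}$ at these arguments. Also $\sum_{b\in S_{j-1}}\bar M_j(0)(b,a)\le\bar\alpha_j(a;0)/\beta$. So (4) bounds each entry of $|\widehat G(x\sigma)-G(x\sigma)|$ by $2\gamma$ times that entry of $G(0)$, plus $2\nu_{q-1}/\beta$. Therefore
$$\|\widehat G(x\sigma)-G(x\sigma)\|\le2\gamma+2Z\gamma_0^2\le4\gamma.$$
By (5) and a Neumann series, both $(I-\widehat G(z\sigma))^{-1}$ and $(I-G(x\sigma))^{-1}$ have norm at most 6. The resolvent identity gives the bounds $6\cdot5\cdot2\cdot10^{-4}$ and $6\cdot6\cdot4\gamma$. ∎

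Next, cut any interval $[u,t]$ with $S_t\ne\emptyset$ greedily from the left into complete blocks, followed by at most one incomplete block. Let $\widehat R_{t,u}$ be the vector obtained by applying their matrices $\widehat W$ successively to $\mathbf1$. Mixing in the complete blocks keeps its entries away from zero.

*Lemma 4:* On $\mathcal E_\sigma$, for all such intervals, all $a\in S_t$ and all $|z|,|x|\le\rho$:

- (a) $2^{-T}\le|\widehat R_{t,u}(a;z\sigma)|\le2^T$;
- (b) $\max R_{t,u}(x\sigma)\le2\min R_{t,u}(x\sigma)$;
- (c) $|\log\widehat R_{t,u}(a;x\sigma)-\log R_{t,u}(a;x\sigma)|\le200T\gamma$.

*Proof:* Call a nonzero complex vector $v$ *flat* if its diameter $\max_{a,b}|v_a-v_b|$ is at most $\|v\|/10$. Let $W$ be the stochastic matrix of a block, and let $\|A-W\|\le0.01$. If $v$ is flat, every entry of $Av$ has modulus in $[0.89\|v\|,1.01\|v\|]$. If the block is complete, $W$ at least halves the diameter. Then $Av$ has diameter at most $0.07\|v\|$, so it is flat.

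By Lemma 3, this applies both to $A=\widehat W(z\sigma)$ and to $A=W(x\sigma)$. Starting from $v=\mathbf1$, we obtain (a) and (b).

For real $x$, the entries of $\widehat R$ are positive, since they never vanish and equal 1 at $x=0$. If $\hat v$ is its value before a block, then
$$|W(x\sigma)\hat v-\widehat W(x\sigma)\hat v|\le144\gamma\|\hat v\|\mathbf1\le162\gamma\,\widehat W(x\sigma)\hat v.$$
The nonnegative matrix $W(x\sigma)$ preserves entrywise multiplicative comparisons. So each block adds at most $200\gamma$ to the logarithmic error, which proves (c). ∎

We now use (T2), which will come from privacy. It limits how often the likelihood ratio can double. A martingale argument then limits how often it can halve.

*Lemma 5:* Fix $\sigma\in\Theta$ and $|x|\le\rho$. Outside an event of probability $2\gamma_0$, the event $\mathcal E_\sigma$ implies $|\log R_{t,\tau}(a;x\sigma)|\le\Lambda/2$ for all $t$ and all $a\in S_t$.

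*Proof:* Put $\theta=x\sigma$, $R_{t,u}=R_{t,u}(\theta)$ and $H=w^2\log Z$. Then $\log(1/\beta)\le40H$ and $\log(1/\gamma_0)\le10H$. We may assume $\tau<T$.

Divide time into phases, starting at $\tau$ if $S_\tau\ne\emptyset$. A phase starting at $u$ ends at the first $t>u$ at which $t=T$, or $S_t=\emptyset$, or $S_t\ne\emptyset$ and one of the following holds:

- $\max R_{t,u}>2\min R_{t,u}$;
- $\min R_{t,u}\ge2$, which we call a *rise*;
- $\max R_{t,u}\le1/2$, which we call a *fall*.

A new phase starts at $t$ if $t<T$ and $S_t\ne\emptyset$. The endpoints are stopping times. Before a phase ends, the entries of $R_{t,u}$ lie in $[1/4,4]$. By (2), they lie in $[1/8,6]$ at its end. On $\mathcal E_\sigma$, Lemma 4(b) shows that every phase except possibly the last is a rise or a fall.

*Rises.* Use the parameter $\theta$ during the first $n$ rises and $0$ at all other times. At the end of the $n$th rise, every remaining state has weight at least $2^n\beta$. On the event in (T2), there are therefore at most $\log_2(B/\beta)\le60H$ rises, since $60H+1\le\Lambda$.

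*Falls.* During a phase starting at $u$, let
$$m_t=\sum_a\bar\alpha_t(a;0),\qquad\mu_t=\sum_{a\in S_t}\bar\alpha_t(a;0)R_{t,u}(a).$$
The vector $D_t(\theta)=\mathbf1-\mathbb E[\bar M_t(\theta)\mathbf1\mid\mathcal F_{t-1}]$ is affine and nonnegative on $\Theta$, so $D_t(\theta)\le2D_t(0)$. The conditional expected decrease of $m$ at step $t$ is $\bar\alpha_{t-1}(0)D_t(0)$. That of $\mu$ is
$$\sum_{a\in S_{t-1}}\bar\alpha_{t-1}(a;0)R_{t-1,u}(a)D_t(a;\theta)\le8\,\bar\alpha_{t-1}(0)D_t(0).$$
Thus $8m_t-\mu_t$ is a supermartingale during the phase. It starts at $7m_u$. At the end it is at least $7.5m_t$ after a fall, and at least $2m_t$ otherwise. It follows that
$$m_t\,(15/14)^{\#\text{falls}}\,(2/7)^{\#\text{other phases}},$$
observed at phase endpoints and frozen after the last one, is a nonnegative supermartingale with initial mean at most 1. With probability at least $1-\gamma_0$, it stays below $1/\gamma_0$.

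At the end of a fall, $m_t\ge\beta$. On the events above, the number of falls is therefore at most
$$\frac{10H+40H+60H\log(7/2)}{\log(15/14)}\le2000H.$$
Multiplying over phases gives $R_{t,\tau}\ge8^{-2000H-1}$, while (T2) gives $R_{t,\tau}\le B/\beta$. Both bounds have logarithm at most $\Lambda/2$ in absolute value. ∎

*Theorem 3:* Every transducer of width at most $q$ is $q$-stable.

*Proof:* For $q=0$, take $p_t=\alpha_t(0)$. For $q\ge1$, use induction and Lemmas 3–5. Fix $\sigma\in\Theta$.

On $\mathcal E_\sigma$, Lemma 4(a) shows that $h(z)=\log\widehat R_{t,\tau}(a;z\sigma)$ is analytic on $|z|\le\rho$, with $h(0)=0$ and $\operatorname{Re}h\le T$. The Borel–Carathéodory inequality gives $|h|\le2T$ on $|z|\le\rho/2$.

Apply Lemma 2 with radius $\rho/2$, $n=3T$ and grid bound $\Lambda$. By Lemmas 4(c) and 5, its hypothesis holds at all $6T+1$ grid points, for all $t$ and $a$, on an event $\mathcal E'\subseteq\mathcal E_\sigma$ of probability at least $1-(Z^2+Z)\gamma$. On $\mathcal E'$, for $|z|\le r_q$,
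$$|h(z)|\le44\Lambda\log(3T)\,r_q/\rho\le0.044.$$
Together with Lemma 4(c), this gives, for $|z|,|x|\le r_q$,
$$|\widehat R_{t,\tau}(a;z\sigma)-1|\le\tfrac12,\qquad|\widehat R_{t,\tau}(a;x\sigma)-R_{t,\tau}(a;x\sigma)|\le\gamma_q. \tag{6}$$

Define
$$p_t(a;\theta)=\alpha_t(a;0)+\bar\alpha_t(a;0)\big(\widehat R_{t,\tau}(a;\theta)-1\big),$$
omitting the second term if $a\notin S_t$. Then (3) follows from (6).

For (4), note that the vector $\alpha_t-\bar\alpha_t$ is nonnegative on $\Theta$. By (6), it suffices to show that
$$\xi_t(x)=\big(\alpha_t(x\sigma)-\bar\alpha_t(x\sigma)\big)\mathbf1\le\nu_q\qquad\text{for all }t\text{ and }|x|\le r_q.$$

The weight removed at time $j>\tau$ is $\bar\alpha_{j-1}(x\sigma)(M_j-\bar M_j)(x\sigma)$. Its entries are at most $4\beta$ on the event $\{\bar\alpha_{j-1}(x\sigma)\le2\bar\alpha_{j-1}(0)\}$. This event is $\mathcal F_{j-1}$-measurable and contains $\mathcal E'$. The entries removed at time $\tau$ are at most $\beta$.

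Now $\alpha_t-\bar\alpha_t$ is the sum of the removed weights, each multiplied by the later matrices $M$. By (T1), these matrices do not increase expected total weight. Hence
$$\mathbb E[1_{\mathcal E'}\,\xi_t(x)]\le4w\beta(T+1).$$
The polynomial $\xi_t$ has degree at most $T$ and is nonnegative on $[-r_q,r_q]$. By the Markov brothers' inequality, it is at least half its maximum on a subinterval of length $r_q/(2T^2)$. So its maximum is at most $8T^2$ times its average, and
$$\mathbb E\Big[1_{\mathcal E'}\sum_t\max_{|x|\le r_q}\xi_t(x)\Big]\le32w\beta T^2(T+1)^2\le Z^4\beta.$$
By Markov's inequality, the required bound fails on $\mathcal E'$ with probability at most $Z^4\beta/\nu_q\le Z^4\gamma$. The total failure probability is at most $(Z^4+Z^2+Z)\gamma\le\gamma_q$. ∎

### D. Lower Bound on the Number of Agents

Consider an $(\varepsilon,\delta)$-LDP protocol with $\varepsilon>0$. Add idle activations so that each agent has exactly $T$. Set
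$$B=2e^\varepsilon,\qquad Z=10^4(T+1)2^wB\,K/(\bar\varepsilon\Delta),$$
and assume $\delta\le e^{-\Lambda^2}$. Let $Q$ be the law of the transcript when all qualities equal $1/2$. Expectations below are under $Q$.

Fix an agent $i$. Let $\mathcal F_0$ be generated by the first transcript entry, and $\mathcal F_t$ by the transcript through the agent's $t$th message. Let $A_t(\theta)(s,a)$ be the probability that the agent, given state $s$, bias vector $\theta$ and the preceding transcript, sends the observed $t$th message and moves to state $a$. Let $c_t$ be the conditional $Q$-probability of this message given the preceding transcript. Put
$$M_t=A_t/c_t,\qquad F_i(\theta)=\alpha_T(\theta)\mathbf1,$$
where $\alpha_0$ is the unit vector of the initial state.

*Lemma 6:* These data form a transducer on the support of $Q$, with $\alpha_t(0)\mathbf1=1$. If each agent $i$ has its own bias vector $\theta^{[i]}$, the likelihood ratio of the transcript on that support is $\prod_iF_i(\theta^{[i]})$.

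*Proof:* An activation reads one reward, so $A_t$ is affine. Summing over messages gives (T1).

Given its first entry, the probability of a transcript prefix is a product with one factor $\alpha_0A_1\cdots A_t\mathbf1$ for each agent. Hence $c_1\cdots c_t=\alpha_0A_1(0)\cdots A_t(0)\mathbf1$. This proves the normalization and the product formula.

It also shows that the entries of the vector in (T2) sum to a likelihood ratio for changing only agent $i$'s reward distribution. Let $\mathcal A$ be the event that this ratio exceeds $B$. Then (1) gives $2e^\varepsilon Q(\mathcal A)\le e^\varepsilon Q(\mathcal A)+\delta$, so $Q(\mathcal A)\le\delta$. There are at most $(T+1)^{2\Lambda+1}$ choices of time and sequence, and $(T+1)^{2\Lambda+1}\delta\le\gamma_0$. ∎

To obtain the factor $K$, we use the following inequality of Carbery and Wright [19].

*Proposition 1:* There is an absolute constant $C_1\ge1$ with the following property. Let $f$ be a nonzero real polynomial of degree at most $j\ge1$, and let $\sigma$ be uniform on $[-1,1]^K$. Then for all $\lambda>0$,
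$$\mathbb P\big(|f(\sigma)|\le\lambda\|f\|_{L^2}\big)\le C_1j\lambda^{1/j}.$$

Put $L=20C_1\Lambda^{2w+2}$ and $\theta^k=2\Delta e_k$.

*Lemma 7:* Suppose $\Delta L\le1/100$. For each agent $i$, with $Q$-probability at least $1-4KZ^{-5}$,
$$\sum_{k=1}^K\big(F_i(\theta^k)-1\big)^2\le(\bar\varepsilon\Delta L)^2. \tag{7}$$

*Proof:* Apply Theorem 3 with $q=w$, and let $f=\sum_sp_T(s;\cdot)$. Write $f=1+\sum_{j\ge1}f_j$, where $f_j$ is homogeneous of degree $j$. For each $\sigma$, with probability at least $1-Z^{-5}$,
$$|f(z\sigma)-1|\le\tfrac12,\qquad|f(x\sigma)-F_i(x\sigma)|\le2Z^{-5}\qquad(|z|,|x|\le r_w). \tag{8}$$

Suppose $\varepsilon\le1$ and fix $\theta\in\Theta$. Apply (1), in the two directions, to the events $F_i(\theta)>1+3\varepsilon$ and $F_i(\theta)<1-3\varepsilon$. Since $e^\varepsilon\le1+2\varepsilon$, each has $Q$-probability at most $\delta/\varepsilon$.

We can therefore apply Lemma 2 to $f(z\sigma)-1$, with radius $r_w$, $a=4\bar\varepsilon$ and $n=\lceil3/\bar\varepsilon\rceil$, after a union bound over the grid. If $\varepsilon>1$, the grid hypothesis already follows from (8). In both cases we obtain $|f(z\sigma)-1|\le\bar\varepsilon$ on $|z|\le r_w/\Lambda$. By Cauchy's estimate, for each $\sigma$, with probability at least $1-2Z^{-5}$, both (8) and the following hold:
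$$|f_j(\sigma)|\le\bar\varepsilon\Lambda^{(2w+1)j}\qquad\text{for all }j\ge1. \tag{9}$$

By Fubini's theorem and Markov's inequality, with probability at least $1-4Z^{-5}$, (9) holds on at least half of $\Theta$ by volume. Assume this, and assume (8) and (9) for $\sigma=e_1,\dots,e_K$. The total failure probability is at most $4KZ^{-5}$. Proposition 1 then gives
$$\|f_j\|_{L^2}\le(2C_1j)^j\,\bar\varepsilon\Lambda^{(2w+1)j}.$$

The orthonormal Legendre polynomial of degree $j$ has leading coefficient $2^{-j}\binom{2j}{j}\sqrt{2j+1}\le2^j$. Take it in the variable $\sigma_k$. Its inner product with $f_j$ is $f_j(e_k)$ divided by that coefficient, because every monomial of $f_j$ other than $\sigma_k^j$ has smaller degree in $\sigma_k$. Bessel's inequality now gives $\sum_kf_j(e_k)^2\le4^j\|f_j\|_{L^2}^2$. So for $j\le\Lambda$,
$$\Big(\sum_kf_j(e_k)^2\Big)^{1/2}\le\bar\varepsilon(L/5)^j.$$
For $j>\Lambda$, the same bound follows from (9) at each $e_k$, since $\sqrt K\le2^j$. Hence
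$$\Big(\sum_k\big(F_i(\theta^k)-1\big)^2\Big)^{1/2}\le\bar\varepsilon\sum_{j\ge1}(2\Delta L/5)^j+2Z^{-5}\sqrt K\le\bar\varepsilon\Delta L.\qquad∎$$

*Theorem 4:* There is an absolute constant $C$ for which the following holds. Let $\varepsilon>0$ and
$$\ell=w+\varepsilon+\log\frac{KT}{\bar\varepsilon\Delta},$$
and suppose $\Delta\le\ell^{-Cw}$ and $0\le\delta\le\exp(-\ell^C)$. Every $(\varepsilon,\delta)$-LDP protocol that learns, with $w$ private states and at most $T$ activations per agent, satisfies
$$N\ \ge\ \frac{K}{\bar\varepsilon^{\,2}\Delta^2\,\ell^{\,Cw}}.$$

*Proof:* We have $\ell\ge2$ and $\Lambda=O(\ell^3)$. For large $C$, the hypotheses therefore give $\delta\le e^{-\Lambda^2}$ and $\Delta L\le1/100$, and also $10^3L^2\le\ell^{Cw}$. So it suffices to rule out
$$N\le10^{-3}K/(\bar\varepsilon\Delta L)^2.$$
We show that agent 1 then fails on one of the instances $\theta^k$.

*The other agents.* Let $\Pi_k=\prod_{i\ge2}F_i(\theta^k)$. By Lemma 6, $\mathbb E\Pi_k\le1$. Let $\mathcal G$ be the set of transcripts in the support of $Q$ on which (7) holds for all $i\ge2$. Then $Q(\mathcal G^c)\le4KNZ^{-5}$, and the choice of $Z$ gives
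$$\eta:=Q(\mathcal G^c)+N\big(e^\varepsilon Q(\mathcal G^c)+\delta\big)\le10^{-6}.$$
Applying (1) to $\mathcal G^c$ gives $\mathbb E[1_{\mathcal G}(1-F_i(\theta^k))]\le e^\varepsilon Q(\mathcal G^c)+\delta$.

We use the inequalities $(\sqrt y-1)^2\le y-1-\log y$ for $y>0$, and $-\log y\le1-y+(y-1)^2$ for $y\ge1/2$. They yield
$$\mathbb E\big[1_{\mathcal G}(\sqrt{\Pi_k}-1)^2\big]\le\eta+\sum_{i\ge2}\mathbb E\big[1_{\mathcal G}(F_i(\theta^k)-1)^2\big].$$
By (7), the average of the right side over $k$ is at most $10^{-6}+10^{-3}$. Since $(1-y)_+\le2|1-\sqrt y|$, the Cauchy–Schwarz inequality gives
$$\frac1K\sum_k\mathbb E(1-\Pi_k)_+\le0.07. \tag{10}$$

*Agent 1.* Let $\alpha$ be its transducer. Theorem 3 and the Schwarz lemma give, for every $k$,
$$\mathbb E\sum_s\big(\alpha_T(s;0)-\alpha_T(s;\theta^k)\big)_+\le\Delta/r_w+3Z^{-5}\le0.02. \tag{11}$$

On instance $\theta^k$, a transcript $Y$ in the support of $Q$ and a final state $s$ of agent 1 have joint probability $Q(Y)\,\Pi_k\,\alpha_T(s;\theta^k)$. Moreover,
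$$\Pi_k\alpha_T(s;\theta^k)\ge\alpha_T(s;0)-(1-\Pi_k)_+\alpha_T(s;0)-\big(\alpha_T(s;0)-\alpha_T(s;\theta^k)\big)_+.$$
When all qualities equal $1/2$, the probability that agent 1 does not recommend $k$ averages to $1-1/K\ge1/2$ over $k$. By (10) and (11), its average error on the instances $\theta^k$ is at least $0.41>1/3$. So the protocol does not learn. ∎

We can now state the threshold. Let $N^*(w)$ be the least number of agents with $w$ private states that learn under $\varepsilon$-LDP in $T$ round-robin rounds.

*Corollary 1:* Let $\Delta\to0$. Suppose that $\varepsilon\le1$, that $K$, $1/\varepsilon$ and $T$ are bounded by a fixed polynomial in $1/\Delta$, and that $T\ge(K/\Delta)^{C_0}$.

1. If $w=o\big(\log(1/\Delta)/\log\log(1/\Delta)\big)$, then $N^*(w)=K\varepsilon^{-2}\Delta^{-2+o(1)}$.
2. If $w$ is at least a sufficiently large constant times $\log(1/\Delta)$, then $N^*(w)=O(\log(1/\Delta)+\varepsilon^{-2}\log^2K)$.

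*Proof:* In the first case $\ell=O(\log(1/\Delta))$, so $\ell^{Cw}=\Delta^{-o(1)}$. Theorem 4 gives the lower bound and VOTE gives the upper bound. The second case follows from Theorems 1 and 2 for TREE. ∎

## VI. Conclusion

Under privacy for the whole conversation, small agents lose almost all the benefit of pooling their memory. Below $\log_2\log_2(1/\Delta)$ private bits, to first order, polynomial time and full interaction save only a subpolynomial factor over one noisy vote per agent. Above this threshold, each agent can compare arms itself, and the group only needs to keep time and collect the answers.

The threshold is located within $O(\log\log\log(1/\Delta))$ bits, and the behavior inside that window remains open. It is also open whether the lower bound extends to inverse-polynomial $\delta$.
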